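# Tight Best-Case Bounds for Nearest Neighbor Learning of Polytopes

Claude

*Autonomous unpublished manuscript*

Abstract— **We ask how many examples a helpful teacher must give the nearest-neighbor algorithm to make it reproduce a polytope in $\mathbb R^d$. Salzberg, Delcher, Heath, and Kasif found the order $n^d$ for rectilinear polytopes. For general polytopes we show that the exponent doubles with each additional feature. If the teacher chooses both the examples and a Mahalanobis metric, the number of examples needed for exact learning is, in the worst case, $\Theta(n^{2^{d-1}})$ for polytopes with $n$ simplicial facets and $\Theta(n^{2^d-1})$ for polytopes defined by $n$ hyperplanes. The lower bounds hold in particular for Euclidean distance, and they survive a polynomially small error. A $7\times\cdots\times7$ checkerboard, after a linear change of features, can require $2^{2^d-1}$ examples. The same method shows that a nonobtuse triangulation of a single simplex can require doubly exponentially many vertices.**

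Keywords— **machine learning, nearest-neighbor, teaching, Voronoi diagrams, cylindrical decomposition.**

## I. Introduction

In the best-case model of Salzberg et al. [1], a teacher who knows both the concept and the learning algorithm constructs the smallest training set that works. The nearest-neighbor algorithm (NN) learns a convex polytope with $n$ faces from $n+1$ examples. Rectilinear polytopes in $\mathbb R^d$ can require order $n^d$ examples, and that many suffice. For general polytopes, [1] gives no larger lower bound, and its upper bound for exact learning depends on aspect ratios.

An illustration in $\mathbb R^3$ shows why $n^d$ is not the answer. Let the first feature weigh far more in the distance than the second, and the second far more than the third. Then the first $j$ coordinates of a query nearly determine the first $j$ coordinates of its nearest example. Take $n$ thin horizontal bars and $n$ wide horizontal plates, all at different heights.

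A query inside a bar must have its nearest example in that bar. So wherever the shadows of two bars cross, there must be an example over the crossing. The crossings can have order $n^2$ different first coordinates, and each of these must recur along every bar. This gives order $n^3$ horizontal positions, each of which must recur in every plate. The total is order $n^4$. In higher dimensions, the shadows of the crossings cross again.

We address three questions:

- How fast does the exponent grow with the number of features?
- Can a teacher avoid this growth by also choosing the metric?
- Does the same obstacle affect nonobtuse triangulation, the tool proposed in [1] for placing examples?

Theorems 2 and 3 answer the first two questions together. With the best metric for each concept, the worst case is $\Theta(n^{2^{d-1}})$ for $n$ facets and $\Theta(n^{2^d-1})$ for $n$ hyperplanes, in every fixed dimension $d\ge2$. Theorem 4 answers the third. Our upper bounds use the choice of metric. For fixed Euclidean distance we prove only the lower bounds.

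## II. The best-case model

A *polytope* is a finite union of bounded $d$-dimensional convex polyhedra in $\mathbb R^d$. Its points are positive and all other points are negative. It *has $n$ facets* if its boundary is a simplicial complex with at most $n$ simplices of dimension $d-1$. It is *defined by $n$ hyperplanes* if its boundary lies in their union.

A *training set* is a finite set of distinct labelled points, called examples or *sites*. NN learns a polytope *exactly* if, for every point off the boundary, all nearest examples carry the class of that point. The *error* is the volume of the set of points that have a nearest example of the wrong class. Our lower bounds allow false labels, and our upper bounds use only true ones.

Throughout, $d\ge2$ and implied constants depend only on $d$. We write $\pi_j$ for projection onto the first $j$ coordinates.

## III. Nearest-neighbor algorithms

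A *metric* is a positive definite quadratic form $Q$, and NN selects an example $s$ minimizing $Q(y-s)$. These are the Mahalanobis metrics of metric learning [2]. Choosing one is equivalent to changing the features linearly and then using Euclidean distance.

### A. Related work

In the plane, Bishop [3] proved that $O(n^{2.5})$ Euclidean examples suffice. Aloupis et al. [4] gave a construction whose size depends on the geometry, and Heath and Kasif [5] studied the hardness of finding a smallest Voronoi cover. In higher fixed dimensions, the largest published lower bound we know for polytopes with $n$ facets is the $\Omega(n^d)$ of [1]. On the Boolean cube [6], [7], [8], $2^d$ examples always suffice, so the growth studied here cannot occur.

Several ideas below come from earlier work. The plates in our illustration are the fingers of the construction in [1], credited there to Goodrich. Repeated intersection and projection is Collins's cylindrical decomposition [9], whose doubly exponential growth is known even for linear inputs [10], [11], [12]. We show that NN is forced to pay this cost, and that the cost suffices for exact learning.

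Observation 3 is an elementary relative of a theorem of Abels, Margulis, and Soifer [13]. Our clusters of sites follow the placement around vertices in [1] and the protecting spheres of mesh generation [14]. The gradient identity in Section VI is the standard one behind discrete maximum principles; see [15].

## IV. Concepts that are hard to learn

In this section $q\ge2$ is an integer, so the notation $q^{O(1)}$ absorbs constants depending on $d$. Balls, norms, and distances are Euclidean. Only the word "nearest" refers to $Q$.

### A. A rigid set of points

We first isolate the counting argument. For NN, the measure $\mu_y$ below will be a point mass at a nearest example. General measures are needed in Section VI.

**Observation 1:** Let $1\le e\le d$. There exist

- independent linear forms $\lambda_0,\dots,\lambda_{e-1}$ on $\mathbb R^e$, with integer coefficients of size $q^{O(1)}$,
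- a set $Y\subset\mathbb R^e$ of $q^{O(1)}$ points, each of norm at most $q^{O(1)}$, and
- a number $\eta=q^{-O(1)}\le1$,

with the following property. Suppose each $y\in Y$ is given a probability measure $\mu_y$ on a common finite set $S\subset\mathbb R^e$, and:

(A) $\int|\lambda_i-a|\,d\mu_y\le\eta$ whenever $\lambda_i(y)=a\in\{0,\dots,q-1\}$;

(B) $|\int g\,d\mu_y-\int g\,d\mu_{y'}|\le\eta$ whenever $\pi_jy=\pi_jy'$ and $g$ is a 1-Lipschitz function of the first $j$ coordinates.

Then $|S|\ge q^{2^e-1}$.

*Proof:* Put $M_j=q^{2^{e-j}}$ and $t_j=-M_j$. For $0\le i<j\le e$, define
$$\lambda_i^{j}(x)=\sum_{l=1}^e x_l\,t_l^{\,i}\prod_{k=j+1}^{e}(t_l-t_k).$$
The coefficient of $x_l$ is a nonzero integer for $l\le j$ and is zero for $l>j$. The forms $\lambda_i=\lambda_i^e$ have a Vandermonde matrix, so they are independent. For $j<e$,
$$\lambda_i^{j}=\lambda_{i+1}^{j+1}+M_{j+1}\lambda_i^{j+1},\qquad M_j=M_{j+1}^2.\tag{1}$$

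Call $(y,j,i)$ an *incidence* if $\lambda_i^j(y)\in\{0,\dots,M_j-1\}$. If $j<e$, write this value as $a'+M_{j+1}a$ with integers $0\le a,a'<M_{j+1}$. Change coordinate $j+1$ of $y$ to obtain a point $y'$ with $\lambda_i^{j+1}(y')=a$. By (1), $\lambda_{i+1}^{j+1}(y')=a'$. We call the incidences $(y',j+1,i)$ and $(y',j+1,i+1)$ the *children* of $(y,j,i)$.

A *target* is a point $y$ for which $(y,j,0)$ is an incidence for every $j$. The forms $\lambda_0^j$ make a triangular system, so there are exactly $\prod_jM_j=q^{2^e-1}$ targets. Let $Y$ consist of the points occurring in these incidences and their descendants. Each point arises from a bounded number of linear equations with integer coefficients of size $q^{O(1)}$. This gives the stated bounds on $Y$.

Define the *defect* of an incidence to be $\int|\lambda_i^j-\lambda_i^j(y)|\,d\mu_y$. For $j=e$ it is at most $\eta$, by (A). For $j<e$, (B) lets us replace $\mu_y$ by $\mu_{y'}$ at a cost of $q^{O(1)}\eta$. By (1), the resulting integral is at most $M_{j+1}$ times the sum of the children's defects. Downward induction bounds every defect by $q^{O(1)}\eta$.

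Take $\eta$ to be a negative power of $q$ that makes all defects less than $1/(2e)$. For each target $y$, some $s\in S$ then satisfies $\sum_j|\lambda_0^j(s)-\lambda_0^j(y)|<1/2$. No point $s$ can do this for two targets. ■

### B. Unequally weighted features

For $0<\theta<1$, call a metric *$\theta$-graded* if
$$Q(x)=\sum_i w_i(Ax)_i^2,\qquad \|A-I\|\le\theta,\qquad 0<w_{i+1}\le\theta w_i .$$

**Observation 2:** Let $s,t$ be nearest examples to $y,y'$, respectively, under a $\theta$-graded metric. Suppose these four points are within distance $b$ of one another, and $s$ is nearest throughout the ball of radius $r\le b$ about $y$. If $\pi_jy=\pi_jy'$ with $j<d$, and $\theta\le r/(4b)$, then
$$|\pi_j(s-t)|\le 9\theta b^2/r.$$

*Proof:* Put $\gamma_i=w_i(A(s-t))_i$. The function $f(z)=Q(z-t)-Q(z-s)$ satisfies $f(z)-f(y)=2\langle\gamma,A(z-y)\rangle$. It is nonnegative on the ball, so $f(y)\ge r|\gamma|$. Since $f(y')\le0$ and the first $j$ coordinates of $y-y'$ vanish,
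$$r|\gamma|\le 2|\langle\gamma,A(y-y')\rangle|\le 2\theta b|\gamma|+4w_{j+1}b^2 .$$
Hence $|\gamma|\le8w_{j+1}b^2/r$. Finally, $|\pi_j(s-t)|\le|\gamma|/w_j+\theta b$. ■

### C. Checkerboards and stacks of boxes

Apply Observation 1, with $e$ as specified below. Put $\delta=\eta/4$, and choose an integer $R=q^{O(1)}$ with $R>q$ and $|\lambda_i|\le R-1$ on $Y$.

For the *checkerboard*, take $e=d$. Cut each coordinate $\lambda_i$ at the $2q+4$ values
$$\pm(R+1),\qquad \pm R,\qquad a\pm\delta\quad(a=0,\dots,q-1).$$
Label the $(2q+3)^d$ bounded cells alternately, and label everything else negative. The *blocks* are the closed cells, of either label, on which all $|\lambda_i|\le R$.

For the *stack*, take $e=d-1$ and $\Omega=\{x\in\mathbb R^{e}:\text{all }|\lambda_i(x)|\le R\}$. List $q$ copies of $\Omega$ together with the $eq$ slabs $\Omega\cap\{|\lambda_i-a|\le\delta\}$, where $a=0,\dots,q-1$. Multiply the $k$th set in the list by the interval $[2k,2k+1]$. The resulting $dq$ disjoint parallelepipeds are the *blocks*, and the stack is their union. We call the $q$ blocks with base $\Omega$ *plates*.

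**Theorem 1:** There are $\theta,\epsilon=q^{-O(1)}$ such that, under any $\theta$-graded metric, a training set with error less than $\epsilon$ has at least $q^{2^d-1}$ examples for the checkerboard, and at least $q^{2^{d-1}}$ examples for the stack. Only errors within distance 1 of the blocks need be counted.

*Proof:* We may assume there are at most $q^{2^d}$ examples. For the checkerboard, the *test points* are the points of $Y$. For the stack, place a test point over each $y\in Y$ at the middle height of every plate. Also place one at the middle height of every slab block for which $\lambda_i(y)=a$.

Choose $\rho=q^{-O(1)}\le\delta$ so that a displacement of length $\rho$ changes each $\lambda_i$ by at most $\delta/2$. Translate all test points by a single uniformly random vector of length at most $\rho$. A given point lands within $r$ of a given hyperplane with probability $O(r/\rho)$. There are only $q^{O(1)}$ test points and bisectors of pairs of examples. So for a suitable $r=q^{-O(1)}\le1$, some translation puts every test point farther than $r$ from every bisector. Fix this translation. It preserves equalities between coordinates of test points, and each test point still lies in a block.

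We claim that if a test point lies in a block $Z$, its nearest example $s$ is within $\rho$ of $Z$. The Voronoi cell of $s$ is convex, and it contains both $s$ and the ball of radius $r$ about the test point. If the claim fails, the cell contains a ball of radius $r\rho/(\rho+\operatorname{diam}Z)$ about the point where the segment to $s$ leaves $Z$.

Use the coordinates $\lambda_i$, together with $x_d$ for the stack. This ball contains a concentric coordinate cube of half-side $q^{-O(1)}\le\delta$. Such a cube, centered on the boundary of a block, has at least a fraction $2^{-d}$ of its volume in each class. NN gives the whole cube one label, so the error is at least $q^{-O(1)}$. Taking $\epsilon$ below this quantity proves the claim.

The test points and their nearest examples therefore lie in a set of diameter $b=q^{O(1)}$. By Observation 2, test points that agree in their first $j$ coordinates have nearest examples that agree there to within $q^{O(1)}\theta$.

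For the checkerboard, let $\mu_y$ be the point mass at the example nearest to the translate of $y$. If $\lambda_i(y)=a\in\{0,\dots,q-1\}$, the claim shows that this example has $|\lambda_i-a|\le2\delta$. So (A) holds. Condition (B) holds when $\theta$ is a sufficiently small power of $q$, and Observation 1 gives the bound.

For the stack, fix a plate. Define $\mu_y$ from its test point over $y$, projecting the nearest example by $\pi_{d-1}$. Condition (B) holds as before. If $\lambda_i(y)=a$, compare this test point with the one over $y$ in the corresponding slab block. They agree in $d-1$ coordinates, so the integral in (A) is at most $2\delta+q^{O(1)}\theta\le\eta$. Hence at least $q^{2^{d-1}-1}$ examples lie within $\rho$ of each plate. These $q$ neighborhoods are disjoint. ■

**Corollary 1.1:** Under Euclidean distance, some linear image of a $7\times\cdots\times7$ checkerboard with unequal spacings requires $2^{2^d-1}$ examples. Some union of $2d$ disjoint parallelepipeds requires $2^{2^{d-1}}$ examples. For fixed $d$, some polytope with $n$ facets that is homeomorphic to a ball requires $\Omega(n^{2^{d-1}})$ examples.

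*Proof:* Multiplying coordinate $i$ by $\theta^{i/2}$ turns the graded metric $\sum\theta^ix_i^2$ into the Euclidean one. The first two statements are then the case $q=2$. For the third, before scaling, join consecutive blocks of the stack by thin prisms of total volume less than $\epsilon$. The result is a ball with $O(q)$ facets. A training set that is exact for it has error less than $\epsilon$ for the stack. ■

In its rectilinear coordinates, the same checkerboard is learned from $16^d$ examples by the grid construction of [1].

### D. Letting the teacher choose the metric

The last remark suggests that a teacher might always escape by changing the metric. A bounded number of copies of the concept prevents this.

**Observation 3:** Let $T=d/\theta$ and $G=\operatorname{diag}(T,T^2,\dots,T^d)$. For every metric $Q$, there are an integer $0\le k\le2\,d!$ and a permutation matrix $\Pi$ such that $x\mapsto Q(G^k\Pi x)$ is $\theta$-graded.

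*Proof:* For each $k$, complete squares in $Q(G^kx)$, always choosing a remaining variable with the largest diagonal coefficient. This gives a permutation $\tau$ and an expression
$$\sum_iw_i\Big(x_{\tau(i)}+\sum_{l>i}u_{il}x_{\tau(l)}\Big)^2,\qquad w_{i+1}/w_i\le1,\quad |u_{il}|\le1 .$$
The inequalities hold because completing a square cannot increase the remaining diagonal entries, and no entry of a positive definite matrix exceeds its largest diagonal entry in absolute value.

Some $\tau$ occurs for three values $k_-<k<k_+$. For fixed $\tau$ the expression is unique. Increasing $k$ by one therefore multiplies each $w_{i+1}/w_i$ and each $u_{il}$ by a fixed nonzero integer power of $T$. Each of these quantities is multiplied by at least $T$ on passing from $k$ to one of $k_-,k_+$, where its absolute value is at most 1. At $k$, all of them have absolute value at most $1/T$. ■

**Theorem 2:** For fixed $d$ and large $n$, there is a polytope with $n$ facets that requires $\Omega(n^{2^{d-1}})$ examples under every metric. There is also a polytope defined by $n$ hyperplanes that requires $\Omega(n^{2^d-1})$ examples under every metric. Both lie in the unit cube and have rational vertices with $O(\log n)$ bits. Both bounds hold even when an error of $n^{-c}$ is allowed, for a constant $c=c(d)$.

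*Proof:* Take the images of the stack, or of the checkerboard, under all the maps $G^k\Pi$ of Observation 3. Translate them by integer vectors of length $q^{O(1)}$ so that the images of the unit neighborhoods of their bounding boxes are disjoint. Scale the union into the unit cube.

The union of stacks has $O(q)$ facets, and the union of checkerboards is defined by $O(q)$ hyperplanes. We may therefore take $q=\Theta(n)$. Every metric is $\theta$-graded in the original coordinates of some copy, and Theorem 1 applies to that copy. All the changes of coordinates are rational, with $O(\log q)$ bits, and they distort volume by at most $q^{O(1)}$. ■

## V. Learning polytopes exactly

We now match these bounds. We first place sites *on* the boundary, adding one feature at a time. We then replace each site by a small cluster whose bisectors contain the nearby boundary.

### A. Faithful sets of sites

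Let $\mathcal H$ be a set of at most $N$ hyperplanes in a Euclidean space $E$, with $N\ge1$. Its *flats* are $E$ and the nonempty intersections of its members. Its *faces* are the relatively open convex sets obtained by prescribing a side of, or membership in, each hyperplane. We write $\phi(c)$ for the face containing $c$, and $F(c)$ for the flat that this face spans.

The *link* of a flat $F\ne E$ is the arrangement induced on the vector space $F^\perp$ by the hyperplanes containing $F$. Links within a link are again links of $\mathcal H$.

We treat two kinds of *problem* together:

- An *affine problem* consists of $\mathcal H$ and a compact set $K\subset E$. Its dimension is $D=\dim E$.
- A *spherical problem* is a link, with $K$ its unit sphere and $D=\dim F^\perp-1$. Its sites must be unit vectors whose convex hull has the origin in its interior.

The *cell* of a site $c$ is the compact set of points of $K$ that have $c$ among their nearest sites. A set of sites is

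- *faithful* if the cell of each site $c$ lies strictly on the same side as $c$ of every hyperplane that misses $c$;
- *covering* if every point of $K$ on a hyperplane has at least two nearest sites;
- *sparse* if every flat of codimension $k\le D$ contains $O(N^{2^D-2^k})$ sites.

Taking $k=0$, a sparse set has $O(N^{2^D-1})$ sites in all. The link of a hyperplane has just two unit vectors, and they form a set with all three properties. A metric *suits* $\mathcal H$ if every link has a sparse faithful set.

**Observation 4:** Suppose the metric suits $\mathcal H$, and an affine problem for $\mathcal H$, or one of its links, has a sparse faithful set.

(a) The problem has a sparse covering set.

(b) Given an open set $O_\phi\supseteq\phi$ for each face $\phi$, the problem has a sparse faithful set in which the cell of every site $c$ lies in $O_{\phi(c)}$.

*Proof:* Let $c$ be a site on some hyperplane, and let $U$ be a sparse set for the link of $F(c)$. The *cluster* of $c$ consists of the points $c+ru$ for $u\in U$, rescaled to unit length in a spherical problem. We use three facts.

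First, for small $r$, a point of $K$ with a nearest site in this cluster lies strictly on the side of $c$ of every hyperplane missing $c$. Indeed, as $r\to0$, any limit of such points lies in the old cell of $c$.

Second, the members of the cluster nearest to $y$ are those maximizing $\langle y^\perp,u\rangle$, where $y^\perp$ is the component of $y-c$ in $F(c)^\perp$.

Third, for small $r$ the clusters of a sparse set together form a sparse set. To see this, fix a flat $F$ of codimension $k$. A cluster meets $F$ only if $F(c)\subsetneq F$. There are at most $N^{l-k}$ flats of codimension $l>k$ in $F$, and their clusters contribute
$$O\big(N^{l-k}\cdot N^{2^D-2^l}\cdot N^{2^{l-1}-2^k}\big)=O\big(N^{2^D-2^k}\big)$$
sites to $F$, because $l\le2^{l-1}$.

For (a), treat the links in order of increasing dimension, and the affine problem last. Replace every site on a hyperplane by a cluster with $U$ covering. Let $y\in K$ lie on a hyperplane $H$. By the first fact, a nearest site belongs to the cluster of some $c\in H$. If $y^\perp=0$, the whole cluster ties. Otherwise $y^\perp$ lies on a hyperplane of the link, so at least two members tie.

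For (b), keep $c$ and add its cluster with $U$ faithful. If a new site is nearest to $y$, then $y^\perp\ne0$, since otherwise $c$ would be strictly nearer. The first two facts now show that the enlarged set is faithful.

Points in the new cell of $c$ satisfy $\langle y^\perp,u\rangle\le r/2$ for all $u\in U$. As $r\to0$, this cell therefore shrinks into any neighborhood of the intersection of the old cell with $F(c)$. By faithfulness, that intersection is a compact subset of $\phi(c)$. So the new cell lies in $O_{\phi(c)}$ for small $r$, and later additions can only shrink it.

Do this for each site on a hyperplane in turn, including newly created sites. Each generation has flats of strictly larger dimension than its parents, so there are at most $D$ new generations. A site on no hyperplane already has its cell inside its face. ■

### B. Adding one feature

Start with a problem in a space $E'$, called the *base*. Give $E'\times\mathbb R$ the metric $|x|^2+wz^2$, where $w>0$ will be small.

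Suppose each base face $\phi$ carries a finite set $L_\phi$ of affine functions, linear in the spherical case. Assume that any two of them are equal either everywhere on $\phi$ or nowhere on $\phi$. Sort them into groups $L_1,L_2,\dots$ by their values on $\phi$, in increasing order, and choose $\ell_a\in L_a$. Let $p$ be orthogonal projection onto the flat spanned by $\phi$, and put
$$h_a=\tfrac12(\ell_a+\ell_{a+1})\circ p .$$
The set
$$O_\phi=\{x:\ \ell(x)<h_a(x)<\ell'(x)\text{ for all }a,\ \ell\in L_a,\ \ell'\in L_{a+1}\}$$
is open and contains $\phi$. Assume that the cell of each base site $c$ lies in $O_{\phi(c)}$.

For a base site $c\in\phi$, put $\zeta_a=\ell_a(c)$ and define
$$g_1=\zeta_1\,\ell_1\circ p,\qquad g_{a+1}=g_a+2(\zeta_{a+1}-\zeta_a)h_a,\qquad v_a=-\tfrac12\nabla g_a .$$
Then $g_a(c)=\zeta_a^2$, and $v_a$ is parallel to $F(c)$. The *lifts* of $c$ are the points
$$s_{c,a}=\big(c+wv_a,\ \ell_a(c+wv_a)\big).$$
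For small $w$ we have $c+wv_a\in\phi$. Thus $s_{c,a}$ lies on the graphs of $L_a$, above the lower groups, and below the higher groups.

In the spherical case $g_a$ is linear, so $2\langle c,v_a\rangle=-\zeta_a^2$ and the lift has length $1+O(w^2)$. We rescale it to unit length.

**Observation 5:** Suppose that, along a sequence $w\to0$, the lift $s_{c,a}$ is a nearest lift to points $y_w$ converging to $(x,z)$, with $x$ in the compact set of the base. Suppose also that some base site nearest to $x$ has a lift. Then $c$ is nearest to $x$. Moreover, $z>\ell(x)$ for all $\ell$ in the groups below $L_a$, and $z<\ell(x)$ for all $\ell$ in the groups above it.

*Proof:* Uniformly on bounded sets, the squared distance from $(x,z)$ to $s_{c,a}$ is
$$|x-c|^2+w\big(z^2-2\zeta_az+g_a(x)\big)+O(w^2).$$
The leading term shows that $c$ is nearest to $x$, so $x\in O_{\phi(c)}$. Lifts of the same site have identical leading terms. Passing from $a$ to $a+1$ changes the coefficient of $w$ by $2(\zeta_{a+1}-\zeta_a)(h_a(x)-z)$. Hence $h_{a-1}(x)\le z\le h_a(x)$, where an inequality is omitted if the neighboring group does not exist. The inequalities defining $O_{\phi(c)}$ finish the proof. ■

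**Observation 6:** Given finitely many affine problems in $\mathbb R^j$, there is a single metric that suits all their arrangements and gives each problem a sparse faithful set. Each problem uses its own value of $N$, and the constants depend only on $j$.

*Proof:* We use induction on $j$. The case $j=0$ and the case of an empty arrangement need just one site.

Choose linear coordinates $(x,z)$ in which all the given hyperplanes are graphs $z=\ell(x)$. For each arrangement $\mathcal H$, let $\mathcal H'$ consist of the hyperplanes $\{\ell=\ell'\}$ in $\mathbb R^{j-1}$. There are at most $N^2$ of them. Project each compact set $K$, and apply the induction hypothesis to all these base problems. We show that $|x|^2+wz^2$ works for every sufficiently small $w$.

*The affine problem.* Let every $L_\phi$ consist of all the functions $\ell$ of $\mathcal H$. Apply Observation 4(b) in the base, and lift. If faithfulness failed along a sequence $w\to0$, we could fix the offending site and hyperplane and make the offending points converge. This would contradict Observation 5.

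A flat of codimension $k\ge1$ projects bijectively onto a base flat of codimension $k-1$. It contains at most one lift of each site on that base flat, and no other lifts. It therefore contains
$$O\big((N^2)^{2^{D-1}-2^{k-1}}\big)=O\big(N^{2^D-2^k}\big)$$
sites. Every lift lies on one of the $N$ hyperplanes, which gives the bound for $k=0$.

*The links.* Let $F$ have codimension at least two, and translate it to contain the origin. Its projection $F'$ is a flat of $\mathcal H'$, and $F$ is the graph of a linear function $\ell_0$ on $F'$. Write $x=x'+x''$ with $x'\in F'$ and $x''\perp F'$, and put $z''=z-\ell_0(x')$. The squared distance from $(x,z)$ to $F$ is
$$|x''|^2+\frac{w}{1+w\|\ell_0\|^2}\,z''^2 .$$
The hyperplanes containing $F$ have the form $z''=\ell(x'')$. So the link of $F$ is a product of the kind considered above, with the link of $F'$ as its base and with weight at most $w$.

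Apply Observation 4(b) to that base and lift, using all these functions $\ell$. Add the two unit vectors on the $z''$-axis, which we call poles. For small $w$, every nonzero vector has positive inner product with some site. A pole serves if $z''\ne0$, and a lift serves otherwise. So the sites surround the origin. They are sparse by the count above.

Up to positive scaling, a nonzero point on a hyperplane has the form $(x'',\ell(x''))$ with $|x''|=1$. Its squared distance to either pole tends uniformly to 2. The squared distance from $x''$ to its nearest base site is bounded by a constant less than 2. Thus the poles are not nearest for small $w$. Observation 5 and compactness then show that all nearest sites lie on the hyperplane.

This implies faithfulness. Suppose $y$ lay in the cell of $c$ but not strictly on the side of $c$ of some $H\not\ni c$. Since $\langle y,c\rangle>0$, the segment from $c$ to $y$ would contain a nonzero point of $H$. That point would also have $c$ as a nearest site, a contradiction. ■

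### C. Learning polytopes

**Theorem 3:** Every polytope defined by $n$ hyperplanes can be learned exactly, under a suitable metric, from $O(n^{2^d-1})$ examples. Every polytope with $n$ facets can be learned exactly, under a suitable metric, from $O(n^{2^{d-1}})$ examples.

*Proof:* Let $P$ be the polytope. It suffices to give every point of $\partial P$ at least two nearest sites. The interior of each Voronoi cell is then a convex set that contains its site and misses $\partial P$. Labelling each site with its true class gives exact learning.

For the first statement, apply Observations 6 and 4(a) with $K=\partial P$.

For the second, choose coordinates in which each facet $\Delta$ lies in a graph $z=\ell_\Delta(x)$, and write $\pi=\pi_{d-1}$. Let $\mathcal H$ be the set of these graphs, with $\mathcal H'$ as before. Let $\mathcal H_0$ consist of the at most $dn$ hyperplanes that bound the simplices $\pi\Delta$. Apply Observation 6 to $\mathcal H_0$ and $\mathcal H'$ together, on the compact set $\pi P$. By the argument for links above, $|x|^2+wz^2$ suits $\mathcal H$ for small $w$.

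We lift from the smaller arrangement $\mathcal H_0$. For each of its faces, put
$$L_\phi=\{\ell_\Delta:\phi\subseteq\pi\Delta\}.$$
Suppose $\ell_\Delta,\ell_{\Delta'}\in L_\phi$ agree at a point of $\phi$. Then $\phi$ meets $\pi(\Delta\cap\Delta')$. This set is a face of the simplex $\pi\Delta$, and so is a union of faces of $\mathcal H_0$. The two functions therefore agree on all of $\phi$, as lifting requires.

Remove from $O_\phi$ every $\pi\Delta$ that misses $\phi$, apply Observation 4(b), and lift. If $(x,z)\in\Delta$, every base site $c$ nearest to $x$ now has $\phi(c)\subseteq\pi\Delta$. By Observation 5 and compactness, for small $w$ all lifts nearest to a point of $\Delta$ lie on $\Delta$.

Each lift $s$ lies in the relative interior of a simplex $\sigma$ of $\partial P$. Let $k\ge1$ be the codimension of $\sigma$ in $\mathbb R^d$. The hyperplanes of the facets containing $\sigma$ meet in a flat of codimension at most $k$. By Observation 4(a), its link has a covering set $U$ of size $O(n^{2^{k-1}-1})$. Replace $s$ by $s+rU$. For small $r$, a nearest site to a point of $\Delta$ belongs to the cluster of a lift on $\Delta$. It ties with another member of that cluster, as in the proof of Observation 4(a).

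Finally, $\pi\sigma$ spans a flat of $\mathcal H_0$ of codimension $k-1$. So $\sigma$ contains $O(n^{2^{d-1}-2^{k-1}})$ lifts, and those in its relative interior produce $O(n^{2^{d-1}-1})$ examples. There are $O(n)$ simplices $\sigma$. ■

## VI. Triangulating with nonobtuse simplices

The planar lower bound in [1] also bounds the size of nonobtuse triangulations. Our argument has a similar consequence in every dimension, even for a single simplex. Triangulations here are face-to-face, and *nonobtuse* means that no dihedral angle exceeds $90^\circ$.

**Theorem 4:** (a) For every $q\ge2$, there are $dq$ disjoint parallelepipeds in $\mathbb R^d$ with the following property. Any nonobtuse triangulation of their convex hull in which each parallelepiped is a union of simplices has at least $q^{2^{d-1}}$ vertices.

(b) For $d\ge3$, there is a $d$-simplex for which every nonobtuse triangulation has at least $2^{2^{\lfloor d/3\rfloor}-1}$ vertices.

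*Proof:* We measure angles and gradients in the metric $\sum\theta^ix_i^2$, and rescale at the end. Let $Ig$ be the piecewise linear interpolant of a function $g$. On a simplex with barycentric coordinates $\beta_v$, the relation $\sum_v\nabla\beta_v=0$ gives
$$\|\nabla Ig\|^2=\sum_{\{u,v\}}-\langle\nabla\beta_u,\nabla\beta_v\rangle\,(g(u)-g(v))^2 .$$
All the coefficients are nonnegative when the simplex is nonobtuse.

If $g$ is a 1-Lipschitz function of the first $j$ coordinates, then $(g(u)-g(v))^2\le\sum_{i\le j}(u_i-v_i)^2$. Hence
$$\sum_l\theta^{-l}(\partial_lIg)^2=\|\nabla Ig\|^2\le\sum_{i\le j}\|\nabla x_i\|^2\le d\,\theta^{-j}.$$
Integrating along a segment in the convex triangulated region gives
$$|Ig(y)-Ig(y')|\le\sqrt{d\theta}\,|y-y'|\qquad\text{whenever }\pi_jy=\pi_jy'.\tag{2}$$
Now $Ig(y)$ is the integral of $g$ against the barycentric measure of $y$, a probability measure on the vertices. So (2) supplies condition (B) for these measures when $\theta$ is small.

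For (a), use the stack and its untranslated test points. The barycentric measure of a point in a block is supported in that block. The last paragraph of the proof of Theorem 1 applies, with (2) in place of Observation 2.

For (b), apply Observation 1 with $q=2$ and $e=\lfloor d/3\rfloor$. Use the affine coordinates $u_i=\lambda_i+R$ on $\mathbb R^e$, with unit vectors $b_i$, so that $Y$ lies in the positive orthant. Consider the $3e+1$ points
$$0,\qquad Rb_i,\qquad (R+1)b_i,\qquad \Lambda b_i,$$
where $\Lambda$ is large enough that their convex hull contains $Y$. Choose a $d$-simplex $\Sigma$ whose vertices project onto these points under $\pi_e$, repeating a point if necessary. For each $y\in Y$, fix a point of $\Sigma$ over $y$. Given a nonobtuse triangulation of $\Sigma$, let $\mu_y$ be the projection of that point's barycentric measure.

It remains to check (A). Suppose $\lambda_i(y)=a\in\{0,1\}$, and put $\tau=\sum_{l\ne i}u_l(y)/\Lambda$. For large $\Lambda$, the point $y$ is the convex combination with

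- weight $u_l(y)/\Lambda$ on $\Lambda b_l$, for each $l\ne i$;
- weight $\tau(R+a)/(\Lambda-R-a)$ on $\Lambda b_i$;
- the remaining weight on $(R+a)b_i$.

The average of $g=|\lambda_i-a|$ under these weights is $2\tau(R+a)$. Fix $\Lambda$ so that all these averages are at most $\eta/2$.

Let $\tilde y\in\Sigma$ have the same weights on the corresponding vertices of $\Sigma$. Since $g$ is convex, both $g$ and $Ig$ are bounded above on $\Sigma$ by the affine function that agrees with $g$ at its vertices. Thus $Ig(\tilde y)\le\eta/2$. For small $\theta$, inequality (2) with $j=e$ gives $\int g\,d\mu_y\le\eta$. The choice of $\theta$ does not depend on the triangulation, and Observation 1 completes the proof. ■

Orthoschemes are nonobtuse. So in the face-to-face form of Hadwiger's problem of cutting a simplex into orthoschemes [15], [16], any bound on the number of pieces must be at least doubly exponential in $d$. The proof does not apply to dissections that are not face-to-face.

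## VII. Conclusion

Table I collects the bounds for exact learning in fixed dimension.

**TABLE I.** Best-case bounds for NN in $\mathbb R^d$.

| Concept | Metric | Lower bound | Upper bound |
|---|---|---|---|
| Convex polytope, $n$ faces [1] | Euclidean | $n+1$ | $n+1$ |
| Rectilinear polytope, $n$ faces [1] | Euclidean | $\Omega(n^d)$ | $O(n^d)$ |
| Polytope with $n$ facets | teacher's choice | $\Omega(n^{2^{d-1}})$ | $O(n^{2^{d-1}})$ |
| Polytope defined by $n$ hyperplanes | teacher's choice | $\Omega(n^{2^d-1})$ | $O(n^{2^d-1})$ |
| Topological ball with $n$ facets | Euclidean | $\Omega(n^{2^{d-1}})$ | $O(n^{2.5})$ for $d=2$ [3] |

For polytopes with $n$ facets, the planar bound $n^2$ continues as $n^4,n^8,n^{16},\dots$. The cause is that each example must lie in its own Voronoi cell. Parts of a concept that never touch still constrain one another through their shadows.

This cost comes from the NN representation. A decision tree with linear tests represents any polytope defined by $n$ hyperplanes with $O(n^d)$ leaves, one for each cell of the arrangement. No choice of examples and Mahalanobis metric brings NN near that size in the worst case.

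We have not shown that the same exponents suffice when the metric is fixed in advance. Also, our hard concepts have aspect ratios that are polynomial in $n$ but grow very rapidly with $d$. It would be useful to know the exact trade-off between aspect ratio and the number of examples.

## References

[1] S. Salzberg, A. Delcher, D. Heath, and S. Kasif, "Best-case results for nearest neighbor learning", *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 17, 1995.

[2] K. Weinberger and L. Saul, "Distance metric learning for large margin nearest neighbor classification", *J. Machine Learning Research*, vol. 10, 2009.

[3] C. Bishop, "Nonobtuse triangulations of PSLGs", *Discrete & Computational Geometry*, vol. 56, 2016.

[4] G. Aloupis, H. Pérez-Rosés, G. Pineda-Villavicencio, P. Taslakian, and D. Trinchet-Almaguer, "Fitting Voronoi diagrams to planar tesselations", arXiv:1308.5550, 2013.

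[5] D. Heath and S. Kasif, "The complexity of finding minimal Voronoi covers with applications to machine learning", *Computational Geometry*, vol. 3, 1993.

[6] P. Hajnal, Z. Liu, and G. Turán, "Nearest neighbor representations of Boolean functions", arXiv:2004.01741, 2020.

[7] M. DiCicco, V. Podolskii, and D. Reichman, "Nearest neighbor complexity and Boolean circuits", arXiv:2402.06740, 2024.

[8] M. Anthony, "Counting and covering in nearest-neighbour representations of Boolean functions", arXiv:2609.23094, 2026.

[9] G. Collins, "Quantifier elimination for real closed fields by cylindrical algebraic decomposition", *Lecture Notes in Computer Science*, vol. 33, 1975.

[10] J. Davenport and J. Heintz, "Real quantifier elimination is doubly exponential", *J. Symbolic Computation*, vol. 5, 1988.

[11] V. Weispfenning, "The complexity of linear problems in fields", *J. Symbolic Computation*, vol. 5, 1988.

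[12] C. Brown and J. Davenport, "The complexity of quantifier elimination and cylindrical algebraic decomposition", in *Proc. ISSAC*, 2007.

[13] H. Abels, G. Margulis, and G. Soifer, "Semigroups containing proximal linear maps", *Israel J. Mathematics*, vol. 91, 1995.

[14] M. Murphy, D. Mount, and C. Gable, "A point-placement strategy for conforming Delaunay tetrahedralization", *Int. J. Computational Geometry & Applications*, vol. 11, 2001.

[15] J. Brandts, S. Korotov, M. Křížek, and J. Šolc, "On nonobtuse simplicial partitions", *SIAM Review*, vol. 51, 2009.

[16] H. Hadwiger, "Ungelöste Probleme", *Elemente der Mathematik*, vol. 11, 1956.
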